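\documentclass[english,11pt,reqno]{smfart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\eps{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cDM}{{}_{{\rm c}} D^\alpha_-}
\newcommand{\DP}{D^\alpha_+}
\DeclareMathOperator{\gr}{gr}

\begin{document}
\title[]{\textbf{A class of fractional Pontryagin's systems and their monodromy. Non-existence of closed-form solutions}}
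\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pontryagin's system of a fractional optimal control problem couples a left derivative with a right one. Its explicit resolution has remained open even for the scalar linear-quadratic problem. We prove that it is impossible, in the following sense. Consider an autonomous linear-quadratic problem on $[0,T]$, of any order $0<\alpha<1$ and in any dimension, in which the control acts directly on the penalized output. For generic horizons and initial states, the optimal control cannot be obtained from entire functions of $\log t$ and $\log(T-t)$ (which include the usual Mittag-Leffler expressions) by finitely many algebraic operations, quadratures and resolutions of algebraic differential equations. In the scalar case this holds for every horizon and every non-zero initial state.

For $\alpha\neq1/2$, the result remains true if one starts from all functions with solvable monodromy. The order $1/2$ is a true exception, the monodromy being then metabelian. For irrational $\alpha$, it suffices that the control has some influence on the output. We also deduce an obstruction for analytic nonlinear problems near a non-degenerate equilibrium.
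\end{abstract}

\section*{Introduction}
Classical optimal control rests on one problem which can be solved completely, the autonomous linear-quadratic problem. Its Pontryagin's system is integrated by a matrix exponential. Linear fractional Cauchy problems with constant coefficients are equally explicit, with Mittag-Leffler functions in place of exponentials \cite{kilb}. One could therefore expect a formula for the fractional linear-quadratic problem, which has been a standard numerical test since the work of Agrawal \cite{agra}.

No such formula has been found. Bourdin \cite[Section 4.2]{bour} singles out the system
\begin{equation}\label{eqintro}
\cDM q=q+u,\qquad \DP u=u-q,\qquad \big(q(0),u(T)\big)=(x,0).
\end{equation}
He attributes the difficulty to the coupling of the two derivatives and leaves the resolution open. This is his motivation for a fractional Noether's theorem (see also \cite{bcg,torr}), since in mechanics constants of motion lead to quadratures. Series solutions have been proposed for related equations \cite{bale}, and Gomoyunov \cite{gomo} has expressed the optimal feedback through a Fredholm integral equation. In a neighbouring field, Chigansky and Kleptsyna \cite{chig} reduce two-sided equations with fractional kernels to Riemann boundary value problems and obtain sharp asymptotics. To our knowledge, the absence of a formula has often been observed but never proved. This leaves the question: \textit{can a fractional Pontryagin's system be integrated in closed form?} \\

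We answer this question negatively, for a wide notion of closed form. A function is called a closed form of level $k$ if it satisfies an algebraic differential equation whose coefficients have solvable monodromy groups of length at most $k$. Level $1$ already contains the usual Mittag-Leffler expressions in $t$ and $T-t$, and it is stable under algebraic operations, quadratures and the resolution of algebraic differential equations. Higher levels contain everything produced from constants by finitely many left or right linear Cauchy problems of order $\alpha$ with constant coefficients. General infinite series and general integrals depending on a parameter are not closed forms in this sense, and we do not exclude them.

Consider the dynamics $\cDM q=Aq+Bu$ with the Lagrangian $(\Vert Cq\Vert^2+\Vert u\Vert^2)/2$. Our main result, Theorem \ref{thmmain}, has the following consequences for generic horizons and initial states.
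\begin{itemize}
\item If $CB\neq0$ and $\alpha\neq1/2$, the optimal control is not a closed form of any level.
\item If $CB\neq0$ and $\alpha=1/2$, it is not a closed form of level $1$, although its monodromy group is metabelian.
\item If $\alpha$ is irrational, then for any $A$, $B$, $C$ it is either zero or not a closed form of any level.
\end{itemize}
For scalar problems such as \eqref{eqintro}, every horizon and every $x\neq0$ are covered. For analytic nonlinear problems near a non-degenerate equilibrium, Theorem \ref{thmnl} excludes formulas of bounded complexity valid for all small initial states.

The proof takes place in complex time. We continue the solution along all paths avoiding $0$ and $T$, and we compute its monodromy without solving the system. The branches lie in a module of finite rank over the ring of power series in the fractional integral. We then show that a differential equation would force the monodromy to be solvable, and that it is not solvable. The order $1/2$ requires a separate argument.

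Several ingredients are classical. Splitting an Abel kernel into boundary values of holomorphic functions goes back to Carleman \cite{carl}, who solved in this way the equation of the \textit{first} kind. The rules of Property \ref{proprules} are a form of the monodromy rules of the Euler transform, see \cite{dett}. Solvable monodromy as a test for quadratures is the subject of Khovanskii's theory \cite{khov}. The principle that a large group forces differential transcendence is used for difference equations by Hardouin and Singer \cite{hard}. The passage to a nonlinear system through its linearization follows Ziglin \cite{zigl}; see \cite{orie} for a non-integrability result in classical optimal control. \\

Section \ref{section1} develops fractional calculus in complex time and defines closed forms. Section \ref{section2} contains the main theorem, Section \ref{section3} treats nonlinear problems, and Section \ref{section4} gives examples. Three technical lemmas are proved in Appendix \ref{appA}.

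\section{Definitions and results about fractional calculus in complex time}\label{section1}
Throughout, $T>0$, $0<\alpha<1$ and $\omega=e^{i\pi\alpha}$.

\subsection{Fractional operators}\label{section11}
For $\beta>0$ and $h$ continuous on $[0,T]$, the Riemann-Liouville integrals are
\[
I^\beta_-h(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}h(s)\,ds,\qquad
I^\beta_+h(t)=\frac1{\Gamma(\beta)}\int_t^T(s-t)^{\beta-1}h(s)\,ds.
\]
They are compact and injective on $\CC^0([0,T])$, adjoint to each other in $L^2$, and each family is a semigroup in $\beta$. We write $I_\pm=I^\alpha_\pm$. For continuous functions, the Caputo problem $\cDM q=h$, $q(0)=x$ is equivalent to $q=x+I_-h$. Likewise $\DP p=h$, $p(T)=0$ is equivalent to $p=I_+h$. See \cite{kilb} and \cite[Section 1]{bour}.

Let $\D$ be a closed disc of centre $T/2$ and arbitrary diameter $\delta>T$, and let $\D^\pm$ be its closed upper and lower halves. Let $\cH_0$ be the space of functions $h$ on $[0,T]$ having extensions $h^\pm$ which are continuous on $\D^\pm$ and holomorphic inside. These extensions are unique, and by Morera's theorem they glue holomorphically across $]0,T[$. With the supremum norm of $h^\pm$, the space $\cH_0$ is a Banach algebra. The formula
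\[
(I_-^\beta h)^\pm(t)=\frac{t^\beta}{\Gamma(\beta)}\int_0^1(1-\theta)^{\beta-1}h^\pm(\theta t)\,d\theta,\qquad \pm\arg t\in[0,\pi],
\]
and its image under $t\mapsto T-t$ show that $I^\beta_\pm$ act on $\cH_0$, with
\begin{equation}\label{eqnorm}
\Vert I_\pm^\beta\Vert\leq\delta^\beta/\Gamma(1+\beta).
\end{equation}
Let $\cA=\C\{\zeta\}$ be the ring of convergent power series. For $\varphi=\sum\varphi_j\zeta^j\in\cA$, the series $\varphi(I_\pm)=\sum\varphi_jI_\pm^{j\alpha}$ converges in operator norm on $\CC^0$ and on $\cH_0$. The maps $\varphi\mapsto\varphi(I_\pm)$ are ring homomorphisms. We use the same notation for matrices over $\cA$.

\subsection{Some properties of the monodromy}\label{section12}
For $h,h_1\in\cH_0$, we write
\[
M_0h=h_1\quad\text{if } h_1^-(t)=h^+(t)\text{ for }t\leq0,\qquad
M_1h=h_1\quad\text{if } h_1^+(t)=h^-(t)\text{ for }t\geq T.
\]
Thus $M_0h$ and $M_1h$, when they exist, are the continuations of $h$ counterclockwise around $0$ and $T$. We set $N_i=M_i-1$. Let $\Pi$ be the free group on $M_0,M_1$, and let $\Pi^{(1)}\supset\Pi^{(2)}\supset\cdots$ be its derived subgroups.

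Let $\cH_j$ be the set of $h\in\cH_0$ to which all words of length at most $j$ in $M_0^{\pm1},M_1^{\pm1}$ can be applied. It is a Banach algebra for the maximum of the norms of these continuations. The group $\Pi$ acts on $\cH_\infty=\bigcap_j\cH_j$. Elements of $\cH_\infty$ can be continued along every path in the interior of $\D$ avoiding $0$ and $T$.

\begin{property}\label{proprules}
For $\varphi\in\cA$ and $h\in\cH_1$, we have
\begin{equation}\label{eqrules}
\begin{aligned}
M_0\,\varphi(I_-)h&=\varphi(\omega^2I_-)M_0h,&\qquad N_0\,\varphi(I_+)h&=\varphi(\omega I_-)N_0h,\\
M_1\,\varphi(I_+)h&=\varphi(\omega^2I_+)M_1h,&\qquad N_1\,\varphi(I_-)h&=\varphi(\omega I_+)N_1h.
\end{aligned}
\end{equation}
The same formulas hold with $M_i^{-1}$, $M_i^{-1}-1$, $\bar\omega$ in place of $M_i$, $N_i$, $\omega$. Consequently $\varphi(I_\pm)$ are bounded on every $\cH_j$.
\end{property}

\begin{proof}
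For $t\leq0$, set $J^\beta\psi(t)=\Gamma(\beta)^{-1}\int_t^0(s-t)^{\beta-1}\psi(s)\,ds$. The definitions give, for $t\leq0$,
\begin{equation}\label{eqjump}
(I_-^\beta h)^\pm=e^{\pm i\pi\beta}J^\beta h^\pm,\qquad (I_+^\beta h)^+-(I_+^\beta h)^-=J^\beta(h^+-h^-).
\end{equation}
Since $h^+=(M_0h)^-$ there, we get
\[
(I_-^\beta h)^+=e^{2i\pi\beta}(I_-^\beta M_0h)^-,\qquad (I_+^\beta h)^+=\big(I_+^\beta h+e^{i\pi\beta}I_-^\beta N_0h\big)^-.
\]
Taking $\beta=j\alpha$ and summing gives the first line of \eqref{eqrules}. The symmetries $t\mapsto T-t$ and $t\mapsto\bar t$ give the other formulas. Boundedness on $\cH_j$ follows by induction on $j$.
\end{proof}

\begin{theorem}[Continuation]\label{thmcont}
Let $K_\pm$ be constant square matrices, let $h$ have components in $\cH_j$, and let $w$ be a continuous solution on $[0,T]$ of
\begin{equation}\label{eqabel}
w=h+K_-I_-w+K_+I_+w.
\end{equation}
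Then $w$ has components in $\cH_j$. If $j\geq1$, then
\begin{equation}\label{eqM0w}
M_0w=\big(1-(\omega^2K_-+\omega K_+)I_-\big)^{-1}\Big[\big(1-(K_-+\omega K_+)I_-\big)w+N_0h\Big].
\end{equation}
In particular, if $h$ is constant, $w$ can be continued along every path in $\C\setminus\{0,T\}$.
\end{theorem}

\begin{proof}
For $t\in\D^\pm$, set $S^\pm w(t)=\Gamma(\alpha)^{-1}\int_0^T(s-t)^{\alpha-1}w(s)\,ds$, with $\mp\arg(s-t)\in[0,\pi]$. This function is continuous on $\D^\pm$ and holomorphic inside. On $[0,T]$ it equals $I_+w-\omega^{\mp1}I_-w$. Hence, on $[0,T]$,
\[
w=\big(1-(K_-+\omega^{\mp1}K_+)I_-\big)^{-1}\big(h+K_+S^\pm w\big).
\]
The right side extends to $\D^\pm$, so $w$ has components in $\cH_0$.

With $J=J^\alpha$, Equalities \eqref{eqjump} and \eqref{eqabel} give, for $t\leq0$,
\[
\big(1-(\omega K_-+K_+)J\big)w^+=\big(1-(\bar\omega K_-+K_+)J\big)w^-+h^+-h^-.
\]
If $j\geq1$, the lower boundary value of the right side of \eqref{eqM0w} solves this Volterra equation in place of $w^+$. Uniqueness proves \eqref{eqM0w}. By symmetry, $M_0^{-1}w$ and $M_1^{\pm1}w$ are given by similar formulas. Induction on $j$ and Property \ref{proprules} show that $w$ has components in $\cH_j$. The last assertion follows because $\delta$ is arbitrary.
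\end{proof}

\subsection{Closed forms}\label{section13}
Fix any $t_0\in\,]0,T[$ and let $\cO$ be the ring of holomorphic germs at $t_0$. For a polynomial $P(X_0,\dots,X_r)$ over $\cO$, called a \textit{differential polynomial}, we write $P[f]=P(f,f',\dots,f^{(r)})$.

\begin{definition}
Let $k\geq1$. A germ belongs to $\cS_k$ if there is a countable set $\Sigma\subset\C\setminus\{t_0\}$ such that the germ can be continued along all paths avoiding $\Sigma$, and the loops avoiding $\Sigma$ permute its branches at $t_0$ through a solvable group of length at most $k$.

A germ $f$ is a \textit{closed form of level $k$}, written $f\in\cE_k$, if $P[f]=0$ for some non-zero differential polynomial $P$ with coefficients in $\cS_k$.
\end{definition}

The set $\cS_k$ is stable under differentiation and under substitution into entire functions of several variables. Indeed, the monodromy group of the result is a quotient of a subgroup of the product of the given groups. Primitives of elements of $\cS_k$ lie in $\cS_{k+1}$, because a loop fixing all branches of $f'$ only adds constants to the branches of $f$. In particular, $\cS_1$ contains every entire function of $\log t$ and $\log(T-t)$. An example is $(T-t)^\beta{\rm E}_{\alpha,\beta'}(\lambda(T-t)^\alpha)$, which is the form of the control in the solved example of \cite[Section 4.3]{bour}.

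The set $\cE_k$ is a differential ring, and a germ annihilated by a non-zero differential polynomial over $\cE_k$ lies in $\cE_k$. This is the transitivity of differentially algebraic extensions \cite[Chapter II]{kolc}. Thus $\cE_1$ is stable under algebraic operations, exponentials, quadratures, and the resolution of linear, Riccati or Painlev\'e equations.

The higher levels also contain all finite cascades of one-sided problems.

\begin{property}\label{propcascade}
Let $\cW_0=\C$, and let $\cW_{k+1}$ be the linear span of the functions $\varphi(I_\pm)h$ with $\varphi\in\cA$ and $h\in\cW_k$. Then $\cW_k\subset\cS_{k+1}$.
\end{property}

\begin{proof}
Set $\cW_{-1}=0$. By \eqref{eqrules} and induction, $N_0\cW_k$ lies in the span of $\cA(I_-)\cW_{k-1}$, and $N_1\cW_k$ lies in the span of $\cA(I_+)\cW_{k-1}$. The same holds for $M_0^{-1}-1$ and $M_1^{-1}-1$. Let $h\in\cW_k$. Modulo $\cW_k$, the operator $M_0$ sends $\varphi(I_-)h$ to $\varphi(\omega^2I_-)h$ and fixes $\varphi(I_+)h$. The operator $M_1$ acts symmetrically. Hence $\Pi^{(1)}$ acts trivially on each $\cW_{k+1}/\cW_k$, and $\Pi^{(k+1)}$ acts trivially on $\cW_k$.
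\end{proof}

The obstruction to closed forms is the following.

\begin{definition}
A function $f\in\cH_\infty$ is \textit{$k$-dense} if no non-zero differential polynomial over $\cO$ vanishes at all the branches $\gamma f$, $\gamma\in\Pi^{(k)}$.
\end{definition}

\begin{property}\label{propdense}
Let $f\in\cH_j$ satisfy $P[f]=0$, where $P$ has coefficients in $\cS_k$. Then $P[\gamma f]=0$ for every $\gamma\in\Pi^{(k)}$ of length at most $j$. In particular, a $k$-dense function does not belong to $\cE_k$.
\end{property}

\begin{proof}
Circles through $t_0$ centred on the real axis meet each other only at $t_0$. So $M_0$ and $M_1$ can be realized by two such circles avoiding the countable sets attached to the coefficients of $P$. In this way $\Pi$ acts on the branches of each coefficient, and $\Pi^{(k)}$ fixes them. Now continue the identity $P[f]=0$ along $\gamma$.
\end{proof}

\section{A class of linear fractional Pontryagin's systems}\label{section2}

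\subsection{Presentation of the problem and main result}\label{section21}
Let $A$, $B$, $C$ be real matrices of sizes $d\times d$, $d\times m$, $l\times d$, and let $x\in\R^d$. We minimize, over continuous controls $u$,
\[
\frac12\int_0^T\Vert Cq\Vert^2+\Vert u\Vert^2\,dt,\qquad\text{where }\ \cDM q=Aq+Bu,\quad q(0)=x.
\]
The cost is strictly convex. By \cite[Section 2.2]{bour}, a control is therefore optimal if and only if it comes from a solution of the fractional Pontryagin's system
\begin{equation}\tag{PS${}^\alpha$}\label{eqps}
\left\lbrace\begin{array}{l}
\cDM q=Aq+Bu\\
\DP p=A^\top p+C^\top Cq\\
u=-B^\top p\\
\big(q(0),p(T)\big)=(x,0).
\end{array}\right.
\end{equation}
This is Equation \eqref{eqabel} for $w=(q,p)$ and $h=(x,0)$. Set $G(\zeta)=\zeta C(1-\zeta A)^{-1}B$. If $x=0$, then $Cq=G(I_-)u$ and $u=-G^\top(I_+)Cq$. By adjointness $\int\Vert u\Vert^2=-\int\Vert Cq\Vert^2$, so $u=0$ and $w=0$. By the Fredholm alternative, the operator $1-K_-I_--K_+I_+$ of \eqref{eqps} is invertible on continuous functions. In particular \eqref{eqps} has a unique solution.

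If $G=0$, then $u=0$. Otherwise, the \textit{relative degree} $\rho\geq1$ is the least integer such that
\[
g:=CA^{\rho-1}B\neq0.
\]

\begin{theorem}\label{thmmain}
Assume $G\neq0$. Let $(q,u,p)$ be the solution of \eqref{eqps}, let $\lambda$ be a real row vector and let $f=\lambda u$. Assume one of the following conditions:
\begin{itemize}
\item[(i)] $\lambda g^\top Cq(T)\neq0$;
\item[(ii)] $g$ is injective and $f$ is not an entire function of $t^\alpha$.
\end{itemize}
Then:
\begin{enumerate}
\item if $2\rho\alpha\notin\Z$, the function $f$ is not a closed form of any level;
\item if $\alpha=1/2$ and $\rho$ is odd, $f$ is not a closed form of level $1$, but $f\in\cS_2$.
\end{enumerate}
\end{theorem}

When $CB\neq0$ we have $\rho=1$, and the two cases cover every $0<\alpha<1$. Condition (i) is generic, see Section \ref{section25}.

\subsection{The module of branches}\label{section22}
For later use, we consider any continuous solution of the more general system
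\begin{equation}\tag{S${}^\alpha$}\label{eqs}
\left\lbrace\begin{array}{lll}
\cDM q=A_-q+B_-u,&\quad y=C_-q,&\quad q(0)=x,\\
\DP p=A_+p+B_+y,&\quad u=C_+p,&\quad p(T)=0,
\end{array}\right.
\end{equation}
with $u(t)\in\C^m$ and $y(t)\in\C^l$. By Theorem \ref{thmcont}, all these functions have components in $\cH_\infty$. Set $G_\pm(\zeta)=\zeta C_\pm(1-\zeta A_\pm)^{-1}B_\pm$, and assume that
\[
G_\pm(\zeta)=g_\pm\zeta^\rho+O(\zeta^{\rho+1}),\qquad \rho\geq1,\qquad \kappa:=\omega^{2\rho}-1\neq0.
\]
For \eqref{eqps} we have $y=Cq$, $g_-=g$ and $g_+=-g^\top$. Moreover $\kappa\neq0$ in both cases of Theorem \ref{thmmain}.

Let $F=\{\varphi(I_-)1:\varphi\in\cA\}$. Its elements are entire functions of $t^\alpha$, and $M_0F=F$, $N_1F=0$. System \eqref{eqs} gives
\[
y=y_0+G_-(I_-)u,\qquad u=G_+(I_+)y,
\]
where $y_0=C_-(1-A_-I_-)^{-1}x$ has components in $F$. We apply \eqref{eqrules} to these two equations and solve for the variations. With $\zeta$ standing for $I_-$, we obtain
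\begin{equation}\label{eqN0}
\begin{aligned}
N_0y&=\big(1-G_-(\omega^2\zeta)G_+(\omega\zeta)\big)^{-1}\Big[\big(G_-(\omega^2\zeta)-G_-(\zeta)\big)u+N_0y_0\Big],\\
N_0u&=G_+(\omega\zeta)N_0y.
\end{aligned}
\end{equation}
With $\zeta$ standing for $I_+$, we obtain
\begin{equation}\label{eqN1}
\begin{aligned}
N_1u&=\big(1-G_+(\omega^2\zeta)G_-(\omega\zeta)\big)^{-1}\big(G_+(\omega^2\zeta)-G_+(\zeta)\big)y,\\
N_1y&=G_-(\omega\zeta)N_1u.
\end{aligned}
\end{equation}

This leads us to the $\cA$-modules
\[
V_0=\Big(F+\sum_j\cA(I_-)u_j\Big)\Big/F,\qquad V_1=\sum_j\cA(I_+)y_j,\qquad V=V_0\oplus V_1,
\]
where $\zeta$ acts as $I_-$ on $V_0$ and as $I_+$ on $V_1$. They are torsion-free. For $V_1$ this is the injectivity of $I_+$. For $V_0$, if $I_-f=\varphi(I_-)1$, evaluation at $0$ gives $\varphi(0)=0$, so $f\in F$. Since $\cA$ is a discrete valuation ring, both modules are free of finite rank.

We filter $V$ by the submodules $\zeta^jV$, whose intersection is zero, and we set $\gr_jV=\zeta^jV/\zeta^{j+1}V$. A vector $v\neq0$ has a \textit{leading term} $\bar v\neq0$ in some $\gr_jV$. An operator has \textit{order at least $r$} if it maps each $\zeta^jV$ into $\zeta^{j+r}V$. It then induces a map of degree $r$ on $\gr V=\bigoplus_j\gr_jV$, called its \textit{symbol}.

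By \eqref{eqrules}, \eqref{eqN0} and \eqref{eqN1}, the operator $M_i$ acts semilinearly on $V_i$. It induces the identity on $\gr_0V_i$, so it is bijective. We also have maps
\[
b=N_1:V_0\to V_1,\qquad c=N_0:V_1\to V_0.
\]
The group $\Pi$ acts on $V$ by
\[
M_0(v_0,v_1)=(M_0v_0+cv_1,\,v_1),\qquad M_1(v_0,v_1)=(v_0,\,bv_0+M_1v_1).
\]
The vector $N_i(v_0,v_1)$ lies in $V_i$. It is the class of the function $N_i(v_0+v_1)$, so it depends only on the sum $v_0+v_1$.

The maps $b$ and $c$ have order at least $\rho$, and their symbols of degree $\rho$ are
\begin{equation}\label{eqsymb}
\bar b(\zeta^ju)=\kappa\omega^j\zeta^{j+\rho}g_+y,\qquad \bar c(\zeta^jy)=\kappa\omega^j\zeta^{j+\rho}g_-u.
\end{equation}
We call \textit{weight} $(j,j')$ the character $M_0\mapsto\omega^{2j}$, $M_1\mapsto\omega^{2j'}$ of $\Pi$. Then
\begin{equation}\label{eqweights}
\Pi\text{ acts on }\gr_jV_0\text{ by the weight }(j,0),\text{ and on }\gr_jV_1\text{ by the weight }(0,j).
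\end{equation}

\begin{definition}
A non-zero vector $v\in V_0$ is \textit{active} if $(\bar c\bar b)^j\bar v\neq0$ for every $j\in\N$.
\end{definition}

In other words, the leading singularity of $v$ never disappears when it is passed back and forth between the two endpoints.

\begin{lemma}\label{lemactive}
If $g_+g_-$ is invertible, every non-zero vector of $V_0$ is active. For \eqref{eqps}, Condition {\rm(i)} implies that the class of $\lambda u$ is active and does not lie in $\zeta V_0$.
\end{lemma}

\begin{proof}
The space $\gr_jV_0$ is spanned by the components of $\zeta^ju$, and its dimension does not depend on $j$. If $g_+g_-$ is invertible, \eqref{eqsymb} shows that $\bar c\bar b:\gr_jV_0\to\gr_{j+2\rho}V_0$ is surjective, hence injective.

For the second assertion, apply $\bar b(\bar c\bar b)^j$ to the class of $\lambda u$ in $\gr_0V_0$. The result is a non-zero multiple of the class of $\zeta^{(2j+1)\rho}\lambda(g^\top g)^jg^\top y$. If this class is zero, then $\lambda(g^\top g)^jg^\top y$ lies in $\zeta V_1$, so it vanishes at $T$. But its value at $T$ is a fixed linear combination of the $j$-th powers of the positive eigenvalues of $g^\top g$. This value is non-zero for $j=0$, hence for infinitely many $j$.
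\end{proof}

\subsection{Proof of the main result}\label{section23}
In the next three lemmas, $f$ is a constant linear combination of the components of $u$ and $y$ in \eqref{eqs}, and $v$ is its class in $V_0$. They are proved in Appendix \ref{appA}.

\begin{lemma}\label{lemlog}
If $f$ is not $k$-dense for some $k\geq1$, then some derived subgroup of $\Pi$ fixes $v$.
\end{lemma}

\begin{lemma}\label{lemnonsolv}
If $2\rho\alpha\notin\Z$, no derived subgroup of $\Pi$ fixes an active vector.
\end{lemma}

\begin{lemma}\label{lemhalf}
Let $\alpha=1/2$. Then the components of $q$ and $p$ belong to $\cS_2$. If $\rho$ is odd and $v$ is active, then $f$ is $1$-dense.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Under (ii), the matrix $g^\top g$ is invertible and $f\notin F$. So in both cases (i) and (ii), Lemma \ref{lemactive} shows that the class of $f$ is active. If $2\rho\alpha\notin\Z$, Lemmas \ref{lemlog} and \ref{lemnonsolv} show that $f$ is $k$-dense for every $k$. If $\alpha=1/2$ and $\rho$ is odd, Lemma \ref{lemhalf} shows that $f$ is $1$-dense and belongs to $\cS_2$. Property \ref{propdense} concludes.
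\end{proof}

\subsection{Remark 1: the classical case and resonant orders}\label{section24}
For $\alpha=1$ we have $\omega^2=1$, and \eqref{eqM0w} gives a trivial monodromy, as expected. A classical problem can also hide inside a fractional one. Take $\alpha=1/2$, $\cDM q_1=q_2$, $\cDM q_2=u$ and $Cq=q_1$. Then $\rho=2$ and $u''=u+x_2(\pi t)^{-1/2}$, so $u\in\cE_1$. Some arithmetic condition on $\rho\alpha$ is therefore needed in Theorem \ref{thmmain}. We do not classify the remaining cases, which all have $\rho\geq2$ and $2\rho\alpha\in\Z$.

\subsection{Remark 2: generic data and irrational orders}\label{section25}
We say that a statement holds \textit{for generic data} if it holds for every $T$ outside a locally finite subset of $[0,\infty[$ and, for each such $T$, for every $x$ outside a proper linear subspace of $\R^d$.

\begin{corollary}\label{corgen}
If $G\neq0$, then $g^\top Cq(T)\neq0$ for generic data, so some component of $u$ satisfies Condition {\rm(i)}. In particular, for irrational $\alpha$ and arbitrary $A$, $B$, $C$, exactly one of the following holds:
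\begin{itemize}
\item $CA^jB=0$ for all $j\in\N$, and the optimal control is always zero;
\item for generic data, some component of the optimal control is not a closed form of any level.
\end{itemize}
\end{corollary}

\begin{proof}
After rescaling time to $[0,1]$, System \eqref{eqps} reads $w=h+T^\alpha(K_-I_-+K_+I_+)w$. It is uniquely solvable for every $T\geq0$. The determinant of the linear map $x\mapsto q(T)$ is thus an analytic function of $T^\alpha\in[0,\infty[$, equal to $1$ at $0$. So this map is invertible outside a locally finite set of horizons. Finally $g^\top C\neq0$, because $g^\top CA^{\rho-1}B=g^\top g$.
\end{proof}

\section{A transition from the linear to the nonlinear problem}\label{section3}
Let the constraint function $\Phi(q,u)$ and the Lagrangian $L(q,u)$ be real analytic near the origin of $\R^d\times\R^m$. We assume that the origin is a \textit{non-degenerate equilibrium}:
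\[
\Phi(0,0)=0,\qquad \partial_u\Phi(0,0)\neq0,\qquad \nabla L(0,0)=0,\qquad \nabla^2L(0,0)\text{ is positive definite}.
\]
With $H=L+p\cdot\Phi$, we consider the Pontryagin's system of \cite{bour}:
\begin{equation}\label{eqnl}
\cDM q=\partial_pH,\qquad \DP p=\partial_qH,\qquad \partial_uH=0,\qquad \big(q(0),p(T)\big)=(\eps x,0).
\end{equation}

\begin{theorem}\label{thmnl}
For small $\eps$, System \eqref{eqnl} has a unique small continuous solution. For generic data $(T,x)$, some component $u_\eps$ of its control has the following properties.
\begin{enumerate}
\item Let $\nu\geq1$ and $k\geq1$, with $k=1$ if $\alpha=1/2$. There is $\eps_{k,\nu}>0$ such that, for $0<|\eps|<\eps_{k,\nu}$, no non-zero differential polynomial over $\cS_k$ of order and degree at most $\nu$ vanishes at $u_\eps$.
\item For all small $\eps$ outside a countable set, $u_\eps$ satisfies no non-trivial algebraic differential equation with coefficients in $\C[t]$.
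\end{enumerate}
\end{theorem}

In the first assertion, the coefficients may depend on $\eps$ in an arbitrary way.

\begin{proof}
The stationary equation determines $u$ as an analytic function of $w=(q,p)$ near $0$. So \eqref{eqnl} becomes $w=\eps(x,0)+(I_-\partial_pH,\,I_+\partial_qH)$. The right side is holomorphic in $w$ near $0$, both in $(\CC^0)^{2d}$ and in each $\cH_j^{2d}$, by Property \ref{proprules}.

The linearization at $0$ is the Pontryagin's system of the linear part of $\Phi$ and the quadratic part of $L$. Complete the square by a substitution $u=R\tilde u+Sq$ with $R$ invertible. The linearization takes the form \eqref{eqps} in $(q,\tilde u,p)$, with $C$ invertible and $B\neq0$, so $\rho=1$. Its operator is invertible on $(\CC^0)^{2d}$, hence on $\cH_j^{2d}$ by Theorem \ref{thmcont}. The implicit function theorem gives the unique small solution. It also shows that, for each $j$, this solution is holomorphic in $\eps$ near $0$ with values in $\cH_j^{2d}$.

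For generic data, Corollary \ref{corgen} shows that some row $\lambda$ of $R$ satisfies Condition (i) for the linearized system. Let $u_\eps$ be the corresponding component of the control, and set $f_\eps=u_\eps/\eps$. Then $f_0$ is the sum of $\lambda\tilde u$ and a linear combination of the components of $y$, whose classes lie in $\zeta V_0$. By Lemma \ref{lemactive}, the class of $f_0$ is active. By Lemmas \ref{lemlog}--\ref{lemhalf}, $f_0$ is $k$-dense.

Let $Q_1,\dots,Q_r$ be the differential monomials of order and degree at most $\nu$. By density, the vectors $(Q_a[\gamma f_0])_a$, $\gamma\in\Pi^{(k)}$, span a space of dimension $r$ over the fraction field of $\cO$. So $\det(Q_a[\gamma_{a'}f_0])\not\equiv0$ for some $\gamma_1,\dots,\gamma_r\in\Pi^{(k)}$. Take $j$ larger than their lengths. Since $f_\eps\to f_0$ in $\cH_j$, the same determinant for $f_\eps$ is non-zero for small $\eps$. Property \ref{propdense} now gives the first assertion.

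Since $f_0\notin\cE_1$, the functions $t^eQ_a[f_\eps]$, $0\leq e\leq\nu$, are linearly independent over $\C$ for $\eps=0$. Their Wronskian at a suitable point is then a non-zero holomorphic function of $\eps$. It is defined on the disc given by the case $j=0$, which does not depend on $\nu$. Excluding its zeros for all $\nu$ gives the second assertion.
\end{proof}

\section{Examples}\label{section4}

\subsection{The scalar linear-quadratic example}\label{section41}
In dimension one, no genericity is needed.

\begin{corollary}\label{corscalar}
Let $a_{12}a_{21}\neq0$, and let $(q,p)$ be a non-zero continuous solution of
\[
\cDM q=a_{11}q+a_{12}p,\qquad \DP p=a_{21}q+a_{22}p,\qquad p(T)=0.
\]
Then no non-trivial linear combination of $q$ and $p$ is a closed form of level $1$. If $\alpha\neq1/2$, none is a closed form of any level.
\end{corollary}

\begin{proof}
This is \eqref{eqs} with $y=q$, $u=p$, $\rho=1$, $g_-=a_{12}$ and $g_+=a_{21}$. We have $q\not\equiv0$, since otherwise $p\equiv0$. By \eqref{eqN1}, $b(p)\neq0$, so the class of $p$ in $V_0$ is non-zero. The class of $\lambda p+\lambda'q$ is $(\lambda+\lambda'G_-)p$, which is non-zero if $(\lambda,\lambda')\neq0$. It is active by Lemma \ref{lemactive}, and we conclude as for Theorem \ref{thmmain}.
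\end{proof}

This applies to \eqref{eqintro} for every $T>0$ and $x\neq0$. It also applies to the test problem of \cite{agra} in its Caputo form $\cDM q=-q+u$.

\subsection{An example with a symmetry}\label{section42}
The example illustrating Noether's theorem in \cite[Section 5]{bour} is \eqref{eqps} with $d=m=2$ and $A=B=C={\rm Id}$. It is invariant under simultaneous rotations of $q$, $u$ and $p$, and it consists of two copies of \eqref{eqintro}. For $x\neq0$, Corollary \ref{corscalar} shows that it cannot be integrated by quadratures, in spite of this symmetry.

\subsection{A weakly singular integral equation}\label{section43}
Let $a_-a_+\neq0$, let $x$ be a constant, and let $f$ be a non-zero continuous solution of
\[
f=x+a_-I_-^\alpha f+a_+I_+^\alpha f.
\]
Set $q=x+a_-I_-f$ and $p=a_+I_+f$. Then Corollary \ref{corscalar} applies to $f=q+p$. So $f$ is not a closed form of level $1$, nor of any level if $\alpha\neq1/2$.

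For $a_-=a_+$, the kernel is a multiple of $|t-s|^{\alpha-1}$. This covers the eigenfunctions of fractional Brownian noise and the kernel of the innovation martingale of mixed fractional Brownian motion, for Hurst index $(1+\alpha)/2>1/2$. Both are studied asymptotically in \cite{chig}.

\appendix
\section{Appendix}\label{appA}

\subsection{Linearization along a branch}\label{appAa}
Assume that $f\in\cH_\infty$ is not $k$-dense. Among the non-zero differential polynomials over $\cO$ vanishing on $\Pi^{(k)}f$, choose $P$ of least total degree. This degree is positive, so some $\partial P/\partial X_j$ is non-zero. By minimality, it does not vanish at some branch $f_*\in\Pi^{(k)}f$. Hence
\begin{equation}\label{eqlin}
\sum_j\frac{\partial P}{\partial X_j}[f_*]\;\eta^{(j)}=0
\end{equation}
is a non-trivial linear differential equation. Its solutions $\eta\in\cO$ form a finite-dimensional space.

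\subsection{Proof of Lemma \ref{lemlog}}\label{appAb}
We interpolate the powers of a monodromy operator to complex exponents, and then differentiate with respect to the exponent.

\medskip\noindent\textit{Step 1: a lift of the action.}
Let $\tilde V=\cA^{1+m}\oplus\cA^l$, written as row vectors, and let $\hat u$ be the column $(1,u)$. An element $(\varphi,\psi)\in\tilde V$ determines the function $\varphi(I_-)\hat u+\psi(I_+)y$, and also a vector of $V$. By \eqref{eqN0} and \eqref{eqN1}, there are matrices $P_i$, $Q_i$ over $\zeta\cA$ with
\[
N_0\hat u=P_0(I_-)\hat u,\quad N_0y=Q_0(I_-)\hat u,\quad N_1y=P_1(I_+)y,\quad N_1\hat u=Q_1(I_+)y.
\]
Let $\Pi$ act on $\tilde V$ by the invertible maps
\begin{align*}
M_0(\varphi,\psi)&=\big(\varphi(\omega^2\zeta)(1+P_0)+\psi(\omega\zeta)Q_0,\ \psi\big),\\
M_1(\varphi,\psi)&=\big(\varphi,\ \psi(\omega^2\zeta)(1+P_1)+\varphi(\omega\zeta)Q_1\big).
\end{align*}
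By \eqref{eqrules}, the maps from $\tilde V$ to $\cH_\infty$ and to $V$ are equivariant.

Equip $\tilde V$ with the norms induced by $\Vert\varphi\Vert_r=\sum|\varphi_j|r^j$. If $P_i$ and $Q_i$ are replaced by $0$, then $M_0$ and $M_1$ become commuting isometries. The omitted terms have order at least $1$, and norm $O(r)$ as $r\to0$. Hence, for each $\gamma\in\Pi^{(1)}$, the operator $\gamma-1$ has order at least $1$, and $\Vert\gamma-1\Vert_r\leq1/2$ for small $r$. Orders add under commutators, so $\gamma-1$ has order at least $j$ for $\gamma\in\Pi^{(j)}$.

Let $\tilde v\in\tilde V$ represent both $f$ and $v$. The derived subgroups are normal, so we may replace $(\tilde v,f,v)$ by a translate. We may therefore assume $f_*=f$ in \eqref{eqlin}.

\medskip\noindent\textit{Step 2: complex powers.}
Fix $\gamma\in\Pi^{(k)}$, and choose $r$ as above with $\Vert\tilde v\Vert_r<\infty$. The vector $(\gamma-1)^j\tilde v$ lies in $\zeta^j\tilde V$ and has norm at most $\Vert\tilde v\Vert_r$. By \eqref{eqnorm}, for every $0<\eps<1$,
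\[
\Vert(\gamma-1)^jf\Vert_{\cH_0}\leq C\sup_{e\geq j}\frac{r^{-e}\delta^{e\alpha}}{\Gamma(1+e\alpha)}\leq C_\eps\,\eps^j.
\]
Therefore $f_z=\sum_j\binom zj(\gamma-1)^jf$ is an entire function of $z$ with values in $\cH_0$, and
\[
\Vert f_z\Vert\leq C_\eps(1-\eps)^{-|z|}.
\]
For $t$ near $t_0$, Cauchy's estimates show that $z\mapsto P[f_z](t)$ is entire of exponential type zero. It vanishes on $\N$, since $f_z=\gamma^zf$ there. By Jensen's formula, a non-zero entire function of exponential type zero has $o(R)$ zeros in $|z|\leq R$. So $P[f_z]=0$ for all $z$.

Differentiating at $z=0$, we find that $f_\gamma=(\log\gamma)f$ solves \eqref{eqlin}. Thus the functions $f_\gamma$, $\gamma\in\Pi^{(k)}$, span a finite-dimensional space.

\medskip\noindent\textit{Step 3: conclusion.}
The series $(\log\gamma)\tilde v$ converges for $\Vert\cdot\Vert_r$ and represents $f_\gamma$. Let $v_\gamma$ be its image in $V$. The vectors $N_0v_\gamma$ and $N_1v_\gamma$ depend linearly on the function $f_\gamma$, so they lie in a fixed finite-dimensional subspace of $V$. This subspace meets $\zeta^jV$ trivially for some $j\geq k$.

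For $\gamma\in\Pi^{(j)}$ we have $v_\gamma\in\zeta^jV$. Hence $N_0v_\gamma=N_1v_\gamma=0$, that is, $v_\gamma$ is fixed by $\Pi$. On each quotient $V/\zeta^eV$ we have $\gamma=\exp(\log\gamma)$, which gives $\gamma v=v+v_\gamma$. So $\gamma\mapsto\gamma v-v$ is an additive homomorphism on $\Pi^{(j)}$, and $\Pi^{(j+1)}$ fixes $v$. \qed

\subsection{Proof of Lemma \ref{lemnonsolv}}\label{appAc}
Assume that $\Pi^{(k)}$, with $k\geq1$, fixes an active vector $v$. Let $W_i$ be the space of vectors of $V_i$ fixed by $\Pi^{(k)}$, and let $W=W_0\oplus W_1$. The subgroup $\Pi^{(k)}$ is normal, and $M_i^{\pm1}-1$ takes values in $V_i$. So $W$ is stable under $\Pi$, under the two projections, and under $b$ and $c$. We give $W$ the induced filtration.

\medskip\noindent\textbf{Case 1: $\alpha$ is irrational.}
The operator $M_0M_1-M_1M_0=N_0N_1-N_1N_0$ equals $cb-bN_0$ on $V_0$ and $cN_1-bc$ on $V_1$. Let $\gamma_0=M_0^{-1}M_1^{-1}M_0M_1$. Then $\gamma_0-1$ has order at least $\rho$. Since $\gamma_0$ generates $\Pi^{(1)}$ as a normal subgroup, the same holds for every $\gamma\in\Pi^{(1)}$. Let $X_\gamma$ be the symbol of degree $\rho$ of $\gamma-1$, and set $X=X_{\gamma_0}$.

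By \eqref{eqweights}, $X$ is a non-zero multiple of $(\omega^{2j}-1)\bar b$ on $\gr_jV_0$, and of $(\omega^{2j}-1)\bar c$ on $\gr_jV_1$. Here $\omega^{2j}\neq1$ for $j\geq1$. As $v$ is active, the homogeneous vectors
\[
\xi_0=\bar c\bar b\,\bar v,\qquad \xi_{j+1}=X\xi_j
\]
of $\gr W$ are all non-zero.

Let $r=2^{k-1}$. Let $Y$ be the quotient of $\gr W$ by the components of degree larger than that of $\xi_r$. Let $\mathfrak x\subset{\rm End}(Y)$ be the linear span of the $X_\gamma$, $\gamma\in\Pi^{(1)}$. Let ${\rm Br}$ be the balanced Lie bracket in $r$ variables: $Z_1$, then $[Z_1,Z_2]$, then $[[Z_1,Z_2],[Z_3,Z_4]]$, and so on. The symbol attached to a group commutator is the bracket of the symbols. Since $\Pi^{(k)}$ acts trivially on $W$ and ${\rm Br}$ is multilinear, ${\rm Br}$ vanishes identically on $\mathfrak x$.

The space $\mathfrak x$ is stable under conjugation by $\Pi$, so it contains the weight components of $X$. The restriction of $X$ to $\gr_jW_0$ has weight $(-j,j+\rho)$, and its restriction to $\gr_jW_1$ has weight $(j+\rho,-j)$. For $j\geq0$ these characters are pairwise distinct, because $\omega$ is not a root of unity. So each of these restrictions, extended by zero, belongs to $\mathfrak x$.

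Let $X_j$ be the restriction to the component containing $\xi_j$. Among the products of $X_0,\dots,X_{r-1}$ in any order, only $X_{r-1}\cdots X_0$ acts non-trivially on $\xi_0$. Hence
\[
{\rm Br}(X_{r-1},\dots,X_0)\,\xi_0=\xi_r\neq0,
\]
a contradiction.

\medskip\noindent\textbf{Case 2: $\alpha$ is rational.}
Let $n$ be the order of $\omega^2$. Weights now lie in $(\Z/n\Z)^2$, and the hypothesis reads $2\rho\not\equiv0\pmod n$. Let $\Pi_n$ be the common kernel of all these characters, so that $\Pi/\Pi_n\simeq(\Z/n\Z)^2$.

\medskip\noindent\textit{Step 1: a finite-dimensional representation.}
By \eqref{eqrules}, the ring $\mathcal B=\C\{\zeta^{2n}\}$ commutes with $\Pi$. Let $\K$ be its fraction field. Then $V[\zeta^{-1}]$ is a finite-dimensional representation of $\Pi$ over $\K$, filtered by the lattices $\zeta^jV$, $j\in\Z$. Every subquotient $U$ inherits a filtration by $\mathcal B$-lattices.

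The \textit{weights of $U$} are those of $\gr_0U\oplus\dots\oplus\gr_{2n-1}U$, counted with multiplicity. Other degrees repeat them periodically. By \eqref{eqweights}, they lie on the two coordinate axes. For $\gamma\in\Pi$, the characteristic polynomial of $\gamma$ on $U$ has coefficients in $\mathcal B$, and its roots at $\zeta=0$ are the values of the weights at $\gamma$. So the eigenvalues of $\gamma$ are Puiseux series having these values as constant terms.

\medskip\noindent\textit{Step 2: an irreducible subquotient with many weights.}
Take a composition series of $\K W$ as a module over the $\K$-algebra generated by $\Pi$ and the two projections. Since $\bar c\bar b$ is not nilpotent on $\gr(\K W)$, it is not nilpotent on $\gr Y$ for some simple factor $Y=Y_0\oplus Y_1$. Hence, for some $j$, the weights of $Y$ include
\begin{equation}\label{eqchain}
(j,0),\qquad(0,j+\rho),\qquad(j+2\rho,0),\qquad(0,j+3\rho).
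\end{equation}
Let $U=Y/Y^\Pi$, where $Y^\Pi$ is the space of fixed vectors. All non-zero weights of $Y$ are weights of $U$. Since $2\rho\not\equiv0$, the space $U$ has a non-zero weight on each axis.

The representation $U$ is irreducible. Indeed, let $Y'\subset Y$ be a $\Pi$-stable subspace not contained in $Y^\Pi$. Then $N_0Y'\oplus N_1Y'\subset Y'$ is non-zero, and it is stable under $\Pi$ and the projections. So $Y'=Y$.

\medskip\noindent\textit{Step 3: $\Pi_n$ acts commutatively on $U$.}
The eigenvalues of $\gamma\in\Pi_n$ have constant term $1$, so they generate a torsion-free group. Over an algebraic closure of $\K$, the Zariski closure of the group generated by $\gamma$ is then the product of a torus and a unipotent group, hence connected. So the Zariski closure of the image of $\Pi_n$ is connected. It is solvable, since $\Pi^{(k)}$ acts trivially on $U$.

By the Lie-Kolchin theorem, a connected solvable linear algebraic group is triangularizable (see \cite{bore} for these facts). Moreover $\Pi_n$ is normal and $U$ is irreducible, so $\Pi_n$ acts semisimply by Clifford's theorem. In characteristic zero this persists over the algebraic closure. Hence $\Pi_n$ acts diagonalizably, and its $\K$-span $\mathcal C\subset{\rm End}_\K(U)$ is commutative.

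\medskip\noindent\textit{Step 4: contradiction.}
The finite abelian group $\Pi/\Pi_n$ acts on $\mathcal C$ by conjugation.

Suppose first that this action is not trivial. Then there are $\theta\in\mathcal C\setminus\{0\}$ and a character $\chi=(e,e')\neq0$ with $\gamma\theta\gamma^{-1}=\chi(\gamma)\theta$ for all $\gamma\in\Pi$. The kernel of $\theta$ is $\Pi$-stable, so $\theta$ is invertible. Thus ${\rm tr}\,\gamma=\chi(\gamma)\,{\rm tr}\,\gamma$ on $U$. Take constant terms and use the linear independence of characters: the set of weights of $U$ is invariant under translation by $\pm(e,e')$.

This set lies on the axes and has a non-zero point on each of them, so $e\neq0$ and $e'\neq0$. A weight $(a,0)$ must then satisfy $a+e=a-e=0$, so $2a=0$. The same holds on the other axis. With \eqref{eqchain}, we get $2j\equiv2(j+\rho)\equiv0$. This contradicts $2\rho\not\equiv0$.

So the action is trivial, and $\Pi_n$ commutes with $\Pi$ on $U$. The commutator $\gamma_0=[M_0,M_1]$ and the element $M_0^n$ belong to $\Pi_n$. Hence $\gamma_0^n=[M_0^n,M_1]=1$ on $U$. The eigenvalues of $\gamma_0$ have constant term $1$, so $\gamma_0=1$ and $\Pi$ acts commutatively on $U$. By Schur's lemma, $M_0$ and $M_1$ have irreducible minimal polynomials over $\K$. Conjugate Puiseux series have the same constant term, so all weights of $U$ are equal. This contradicts Step 2. \qed

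\subsection{Proof of Lemma \ref{lemhalf}}\label{appAd}
Here $\omega=i$ and $I_\pm\circ I_\pm=I_\pm^1$. Write \eqref{eqs} in the form \eqref{eqabel}, with $w=(q,p)$ and $h$ constant. Rational functions of $\zeta$ are always assumed regular at $0$. Let $\cW$ be the space of functions $\ell(I_-)w$, where $\ell$ is a rational row vector. It contains $f$. By \eqref{eqM0w}, $M_0w=\Lambda(I_-)w$ for a rational matrix $\Lambda$ with $\Lambda(0)=1$. So $\cW$ is stable under $M_0^{\pm1}$. Set
\[
M_\infty=M_1M_0,\qquad E=M_\infty+1.
\]

\medskip\noindent\textit{Step 1: $E$ maps $\cW$ to exponential polynomials.}
Let $\psi=(I_++iI_-)w$ and $\psi_1=(I_+-iI_-)w$. Equation \eqref{eqabel} gives $(1-(K_--iK_+)I_-)w=h+K_+\psi$. It is therefore enough to consider $\varphi(I_-)h$ and $\varphi(I_-)\psi$ for a scalar rational function $\varphi$. Write $\varphi(\zeta)=e(\zeta^2)+\zeta^{-1}o(\zeta^2)$, with $e$, $o$ rational and $o(0)=0$.

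First, $E\varphi(I_-)h=2e(I_-^1)h$ is an exponential polynomial. Next, \eqref{eqrules} gives $M_0\psi=\psi_1$ and $M_1\psi_1=-\psi$. So $N_1\psi_1=-2I_+w$, and
\begin{align*}
E\varphi(I_-)\psi&=\varphi(I_-)\psi+\varphi(-I_-)\psi_1-2\varphi(-iI_+)I_+w\\
&=2\big[e(I^1_-)-e(-I^1_+)\big]I_+w+2i\big[o(I^1_-)-o(-I^1_+)\big]w.
\end{align*}
For $e(z)=\sum e_jz^j$ and any continuous $\eta$, we have
\[
\big[e(I^1_-)-e(-I^1_+)\big]\eta\,(t)=\int_0^T\sum_{j\geq1}e_j\frac{(t-s)^{j-1}}{(j-1)!}\,\eta(s)\,ds.
\]
This is an exponential polynomial in $t$, because $e$ is rational. The same holds for $o$, which proves the claim.

Exponential polynomials are fixed by $\Pi$. So $M_\infty^2=1$ on $\cW$, and the sum of $\cW$ and the space of exponential polynomials is $\Pi$-stable. Modulo exponential polynomials we have $M_\infty=-1$, so $\Pi$ acts commutatively. Thus $\Pi^{(1)}$ acts by adding exponential polynomials, and $\Pi^{(2)}$ acts trivially. This proves the first assertion of the lemma.

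\medskip\noindent\textit{Step 2: a finite-dimensional space.}
Now let $\rho$ be odd and $v$ be active, and assume that $f$ is not $1$-dense. Set $\eta_j=EM_0^jf$ and $\gamma_j=M_\infty^{-1}M_0^{-j}M_\infty M_0^j\in\Pi^{(1)}$. By Step 1, $\gamma_jf=f+\eta_j-\eta_0$. The branch $f_*$ of Appendix \ref{appAa} differs from $f$ by an exponential polynomial. Hence
\[
\gamma_j^zf_*=f_*+z(\eta_j-\eta_0),\qquad z\in\N.
\]
The expression $P[f_*+z(\eta_j-\eta_0)]$ is polynomial in $z$ and vanishes on $\N$, so $\eta_j-\eta_0$ solves \eqref{eqlin}. Thus the $\eta_j$ span a finite-dimensional space. Their Laplace transforms are rational and have a common denominator $\Delta(s)$.

\medskip\noindent\textit{Step 3: a linear recurrence.}
For $\eta\in\cW$, define the meromorphic function on $\C$
\[
\tau(\eta)(s)={\rm Lap}[E\eta](s)-\int_0^Te^{-st}\,N_1M_0\eta(t)\,dt.
\]
If $\tau(\eta)=0$, the first term is entire, rational and zero at infinity. So both terms vanish:
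\begin{equation}\label{eqinj}
\tau(\eta)=0\quad\Longrightarrow\quad N_1M_0\eta=0.
\end{equation}
Let $\eta^\sharp=I_-^1\eta$. By \eqref{eqrules}, $M_0\eta^\sharp=I_-^1M_0\eta$ and $N_1M_0\eta^\sharp=-I_+^1N_1M_0\eta$. Since $E=1+M_0+N_1M_0$, the functions $E\eta^\sharp$ and $N_1M_0\eta^\sharp$ are primitives of $E\eta$ and $N_1M_0\eta$. They agree at $0$, and the second vanishes at $T$. Integration by parts gives $\tau(\eta^\sharp)=\tau(\eta)/s$. Clearing denominators, we get $\tau(e(I_-^1)\eta)=e(1/s)\tau(\eta)$ for every rational $e$ regular at $0$.

We have $M_0^2\,\ell(I_-)w=(\ell\mu)(I_-)w$, where $\mu(\zeta)=\Lambda(-\zeta)\Lambda(\zeta)$. The matrices $\mu(\zeta)$ and $\mu(-\zeta)$ are conjugate. So the coefficients of the characteristic polynomial $\chi_\mu$ are rational functions of $s=\zeta^{-2}$, and its roots tend to $1$ as $s\to\infty$. By the Cayley-Hamilton theorem, the sequence
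\[
\sigma_j=\Delta\cdot\tau(M_0^{2j}f),\qquad j\in\N,
\]
satisfies the linear recurrence with characteristic polynomial $\chi_\mu$. By Step 2, every $\sigma_j$ is an entire function.

\medskip\noindent\textit{Step 4: the minimal recurrence.}
Let $\chi$, of degree $r$, be the minimal monic polynomial of this sequence over the field of meromorphic functions on $\C$. It divides $\chi_\mu$. We show that its coefficients are entire, by the argument of Fatou's lemma on integer recurrences.

Fix $s_0\in\C$, and let $\mathcal R$ be the discrete valuation ring of meromorphic functions without pole at $s_0$. The shifts of $(\sigma_j)$ span a space of dimension $r$, on which the shift operator has characteristic polynomial $\chi$. The $\mathcal R$-module that they generate embeds in $\mathcal R^r$ through the first $r$ terms. It is therefore a lattice, and it is stable under the shift. So $\chi\in\mathcal R[X]$.

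The roots of $\chi$ tend to $1$ as $s\to\infty$. By Liouville's theorem, $\chi=(X-1)^r$. Hence $\tau((M_0^2-1)^rf)=0$, and \eqref{eqinj} gives
\begin{equation}\label{eqlast}
b\,M_0\,(M_0^2-1)^rv=0.
\end{equation}

Since $\omega^4=1$, the operator $M_0^2-1$ is $\cA$-linear on $V_0$. By \eqref{eqN0},
\[
(M_0^2-1)u=(M_0+1)N_0u\equiv2\kappa\omega^\rho\zeta^{2\rho}g_+g_-u\pmod{\zeta^{2\rho+1}V_0},
\]
where $\kappa=-2$ because $\rho$ is odd. So $M_0^2-1$ has order at least $2\rho$ on $V_0$. By \eqref{eqsymb}, its symbol on each $\gr_jV_0$ is a non-zero multiple of $\bar c\bar b$. Then \eqref{eqlast} gives $\bar b(\bar c\bar b)^r\bar v=0$, which is impossible since $v$ is active. \qed

\end{document}
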